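# Cycle-free Strategies for Hypothesis Selection: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bergkvist, Damaschke and Lüthi (2006) expressed the selection among $n$ hypotheses, given one of $m$ possible observations, as a linear program. Their main structural theorem says that in some optimal solution the fractional variables form a cycle-free bipartite graph, so that there are at most $m+n-1$ of them. We prove this theorem in a few lines. Their calculation along a cycle is replaced by one count: a cycle has as many edges as vertices, and $s$ homogeneous linear inequalities in $s$ unknowns have a nonzero solution. The same count gives the bound $\min\{m,n\}+n-1$. Over all instances, with zero probabilities and individual error bounds allowed, we show that this is the exact worst case for $n\ne2$, while the worst case for $n=2$ is 2. This answers a question of those authors.

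**Keywords:** probabilistic inference, linear programming, fractional variables, cycle-free graphs

## 1. Introduction

One of $n$ *hypotheses* $H_1,\dots,H_n$, the *target*, is true. It causes one of $m$ *observations* $O_1,\dots,O_m$, and the probabilities $p_{kj}=P(O_k|H_j)$ are known. After seeing the observation we discard some hypotheses, possibly at random. The discarded set should have large weight, but it should seldom contain the target.

Bergkvist, Damaschke and Lüthi (2006) solved this problem by a linear program whose variable $x_{kj}$ is the probability of discarding $H_j$ upon $O_k$. They showed that little randomization is needed. By their Theorem 9, there is an optimal solution whose fractional variables, viewed as edges between observations and hypotheses, form no cycle. By their Theorem 8, an optimal vertex has at most $2n$ fractional variables. This note contains the following:

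- We give a short proof of the cycle-free theorem (Theorem 3). The only linear algebra it needs is that $s-1$ homogeneous linear equations in $s$ unknowns have a nonzero solution.
- The same argument lowers $2n$ to $2n-1$. For rational input, a solution with both properties can be found in polynomial time (Section 3).
- We determine the worst-case number of fractional variables over all $m\times n$ instances, which they left open (Section 4). The extremal instances use zero probabilities and individual error bounds. The short proof does not depend on this part.

The original proof numbers the vertices of a cycle and passes a perturbation around it by two alternating recurrences, one with ratios of probabilities and one with ratios of weights. It then checks the effect on all rows and columns, and fixes a sign. Proofs of similar theorems in fair division also work with ratios along a cycle; see Sandomirskiy and Segal-Halevi (2022) and the simplified treatment by Jacobovich and Segal-Halevi (2023). Chekuri et al. (2025) state the requirements on the perturbation as a system of inequalities, which they solve along the cycle after treating zero coefficients separately.

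Counting arguments are also well known in this area. Moving along a solution of an underdetermined system until a variable reaches its bound is familiar from Beck and Fiala (1981). For a scheduling program, Lenstra, Shmoys and Tardos (1990) count constraints and obtain at most one cycle in each component. Segal-Halevi (2019, Theorem 3.1), who credits the technique to Wilson, turns one constraint into the objective and so bounds the number of nonzero variables of an allocation by $m+n-1$. That argument bounds the number of edges and does not address cycles.

Our proof combines these ideas. The quantities to be protected and the final choice of sign come from Bergkvist et al. (2006), and the dimension count is classical. The simplification is that this count, applied to the cycle alone, makes it unnecessary to construct the perturbation. No recurrence, ordering of the cycle, division by input numbers or case distinction remains, and no theory of basic solutions or duality takes their place.

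## 2. Hypothesis Selection as a Linear Program

We recall the model of Bergkvist et al. (2006). An *instance* consists of a nonnegative $m\times n$ matrix $P=(p_{kj})$ with column sums 1, weights $w_j$, and error bounds $\varepsilon_j\ge0$. Weights are positive in applications, but our upper bounds hold for all real weights.

**Definition 1** *A* strategy *assigns to each observation a random set of hypotheses to be discarded. It is* feasible *if, for every $j$, it discards $H_j$ with probability at most $\varepsilon_j$ when $H_j$ is the target. Its* exclusiveness *is the minimum, over all targets, of the expected discarded weight. A feasible strategy of maximum exclusiveness is* optimal.

For a real $m\times n$ matrix $X=(x_{kj})$, define the linear functions

$$E_j(X)=\sum_{k=1}^m p_{kj}x_{kj},\qquad R_k(X)=\sum_{i=1}^n w_ix_{ki},\qquad U_j(X)=\sum_{k=1}^m p_{kj}R_k(X).$$

Note that $E_j$ involves only column $j$, and $R_k$ only row $k$.

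**Proposition 2 (Bergkvist et al., 2006)** *A strategy that discards $H_j$ upon $O_k$ with probability $x_{kj}$ is optimal if and only if $X$, together with some $u$, maximizes $u$ subject to*

$$\forall j:\ E_j(X)\le\varepsilon_j,\qquad \forall j:\ U_j(X)\ge u,\qquad \forall k,j:\ 0\le x_{kj}\le1. \tag{1}$$

*An optimal strategy exists.*

**Proof** With target $H_j$, the error probability is $E_j(X)$ and the expected discarded weight is $U_j(X)$. Every $X$ with entries in $[0,1]$ arises from a strategy, since hypotheses can be discarded independently. The feasible matrices form a compact set containing $0$, on which the continuous function $\min_jU_j$ attains a maximum. ■

From now on we identify a strategy with its matrix $X$.

## 3. Structure of Optimal Solutions

An entry is *fractional* if it lies strictly between 0 and 1. The bipartite graph $B(X)$ has the rows and columns of $X$ as vertices, and each fractional entry is an edge joining its row to its column. Since an optimal solution exists, there is one with the fewest fractional entries.

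**Theorem 3** *Let $X$ be an optimal solution with the fewest fractional entries. Then $B(X)$ is cycle-free. In particular, $X$ has at most $m+n-1$ fractional entries.*

**Proof** Suppose that $B(X)$ has a cycle, with $s$ edges and $s$ vertices. We look for a matrix $D\ne0$, zero outside these $s$ entries, such that

$$\forall j:\ E_j(D)\le0,\qquad \forall k:\ R_k(D)\ge0. \tag{2}$$

Rows and columns off the cycle satisfy (2) automatically, which leaves $s$ inequalities in $s$ unknowns. Impose $s-1$ of them as equations and take a nonzero solution $D$. Either $D$ or $-D$ satisfies the last one too, so the desired matrix exists.

Since $P$ is nonnegative, (2) gives $U_j(D)\ge0$ for all $j$. Hence $X+tD$ is optimal for every $t\ge0$ that keeps its entries in $[0,1]$. At the largest such $t$, an entry on the cycle has become 0 or 1, and no entry off the cycle has changed. This contradicts the choice of $X$. Finally, a cycle-free graph on $m+n$ vertices has at most $m+n-1$ edges. ■

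This completes the proof of the main theorem. Because the proof uses nothing about the cycle except a count, it also yields the other bounds.

**Theorem 4** *The matrix $X$ of Theorem 3 has at most $2n-1$ fractional entries, and at most 2 if $n=2$. Moreover, at every vertex $(X,u)$ of the region (1), at most $2n-1$ entries of $X$ are fractional.*

**Proof** Suppose that the matrix of Theorem 3 has at least $2n$ fractional entries. Let $D$ be zero outside $2n$ of them, and replace (2) by

$$\forall j:\ E_j(D)\le0,\qquad \forall j:\ U_j(D)\ge0. \tag{3}$$

These $2n$ inequalities in $2n$ unknowns have a nonzero solution, and $X+tD$ gives the same contradiction as before.

If $n=2$ and at least three entries are fractional, two of them lie in the same column, say column 1. Choose $D\ne0$ on these two entries with $E_1(D)=0$. Then $E_2(D)=0$ and $U_1(D)=w_1E_1(D)=0$. Thus $D$ or $-D$ satisfies (3), again a contradiction.

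Finally, let $(X,u)$ satisfy (1) with at least $2n$ fractional entries, and let $D$ be zero outside $2n$ of them. The $2n$ equations $E_j(D)=0$ and $U_j(D)=\delta$ have $2n+1$ unknowns, hence a solution $(D,\delta)\ne0$. Both points $(X,u)\pm t(D,\delta)$ satisfy (1) for small $t>0$, so $(X,u)$ is not a vertex. ■

Like the original proof, ours provides an algorithm.

**Corollary 5** *For rational input, an optimal $X$ with cycle-free $B(X)$ and at most $\min\{m,n\}+n-1$ fractional entries can be computed in polynomial time.*

**Proof** Solve the linear program in polynomial time. While $X$ has a cycle or at least $2n$ fractional entries, replace it by $X+tD$ as above. Each step removes a fractional entry, so there are at most $mn$ steps.

The coefficients in (2) and (3) depend only on the input. Gaussian elimination therefore gives an integer matrix $D$ whose length is polynomial in the input length. The step size is $t=(b-x_{kj})/d_{kj}$ for some position $(k,j)$ and some $b\in\{0,1\}$. Thus a common denominator of $X$ need only be multiplied by $|d_{kj}|$ in each step, and all numbers keep polynomial length. ■

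## 4. Can the Bound Be Lowered?

Following Bergkvist et al. (2006), let $f(m,n)$ be the maximum, over all $m\times n$ instances, of the least number of fractional entries in an optimal solution. They obtained $n\le f(m,n)\le\min\{m,n\}+n$ and asked for the exact value. A small instance shows that $n$ fractional entries do not always suffice.

**Example 1** *Take unit weights, error bounds $(0.9,\,0.9,\,0.6)$, and*

$$P=\begin{bmatrix}0&1&0.5\\1&0&0.5\end{bmatrix}.$$

*The error constraints read $x_{21}\le0.9$, $x_{12}\le0.9$ and $x_{13}+x_{23}\le1.2$. Hence $R_1+R_2\le5$, and the exclusiveness $\min\{R_1,R_2\}$ is at most $2.5$. The only matrix attaining this value is*

$$X=\begin{bmatrix}1&0.9&0.6\\0.9&1&0.6\end{bmatrix},$$

*which has $m+n-1=4$ fractional entries.*

The general construction forces row and column sums that only a connected graph can realize, as in a nondegenerate transportation problem.

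**Theorem 6** *Over all instances as defined in Section 2, we have $f(m,2)=2$, and $f(m,n)=\min\{m,n\}+n-1$ for $n\ne2$. These values are attained with unit weights.*

**Proof** Theorems 3 and 4 give the upper bounds. For the lower bounds, let all weights be 1. If $p_{1j}=1$ and $\varepsilon_j=1/2$ for all $j$, every optimal solution has $x_{1j}=1/2$ for all $j$. So $f(m,n)\ge n$, which settles the cases $n\le2$ and $m=1$. Assume now that $n\ge3$ and $r:=\min\{m,n\}\ge2$.

*The instance.* Let $S$ be the set of positions $(k,j)$ with $k\le r$ and $j\ne k$. Let $a_j$ be the number of these positions in column $j$, so that $a_j=r-1$ for $j\le r$ and $a_j=r$ otherwise. Put $p_{kj}=1/a_j$ on $S$ and $p_{kj}=0$ elsewhere.

Choose a nonnegative matrix $Z$, zero outside $S$, whose first $r$ rows each sum to $1/2$ and whose column sums $b_j$ satisfy

$$2\sum_{j\in J}b_j\notin\mathbb Z\quad\text{for every nonempty proper subset } J \text{ of the columns.} \tag{4}$$

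To see that $Z$ exists, draw its first $r$ rows independently and uniformly from their simplices, and fix $J$. Row $k\le r$ has positions of $S$ both inside and outside $J$, unless $J$ or its complement is $\{k\}$. Since $n\ge3$, this exception cannot hold for both $k=1$ and $k=2$. So one of the independent row contributions to $\sum_{j\in J}b_j$ has a continuous distribution. As there are finitely many $J$, (4) holds with probability 1.

Set $\varepsilon_j=1-b_j/a_j$, which lies in $[1/2,1]$. The matrix with entries $1-z_{kj}$ is feasible and has exclusiveness $n-1/2$.

*Row and column sums are forced.* Let $X$ be any optimal solution. Let $Y$ be the $r\times n$ matrix with entries $y_{kj}=1-x_{kj}$, row sums $s_k$, and total sum $s$. The error bounds give

$$\sum_{k=1}^r y_{kj}\ \ge\ a_j\bigl(1-E_j(X)\bigr)\ \ge\ b_j\qquad(j\le n). \tag{5}$$

For $j\le r$ we have $U_j(X)=n-(s-s_j)/(r-1)$. By optimality this is at least $n-1/2$, so

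$$s-s_j\le(r-1)/2\qquad(j\le r). \tag{6}$$

Summing (5) yields $s\ge r/2$, and summing (6) yields $s\le r/2$. Hence equality holds throughout. Every row of $Y$ sums to $1/2$, and column $j$ sums to $b_j$. In particular, $x_{kj}$ is fractional whenever $y_{kj}>0$.

*Connectivity.* Consider the bipartite graph on the $r$ rows and $n$ columns of $Y$ whose edges are the positive entries. If a component has row set $K$ and column set $J$, then adding up its entries in two ways gives $\sum_{j\in J}b_j=|K|/2$. The set $J$ is nonempty, because every row has a positive entry. By (4), $J$ contains all columns. The graph is therefore connected and has at least $r+n-1$ edges, each of which is a fractional entry of $X$. ■
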